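\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\tp}{\top}
\newcommand{\tO}{\widetilde O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fl}[1]{\|#1\|_{\mathrm{fl}}}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Exact Efficiency Bounds for\\ Semi-Supervised Sparse Statistical Inference}
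\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased estimators usually use unlabeled covariates only to estimate an inverse covariance or Hessian matrix. We determine the full value of such data. Consider a correctly specified generalized linear or location model with $N$ labels, $N^*$ covariate vectors, $s$ nonzero coefficients and polynomial dimension. The response takes infinitely many values. The design is an arbitrary sub-Gaussian law whose covariance is known or accurately estimated. For all polynomial growth rates of $s\ll N$ and $N^*$, apart from boundary cases, we find the exact asymptotic minimax variance for one coefficient. Once $s\gg\sqrt N$, the Cram\'er--Rao bound gives way to a Bhattacharyya bound. Its order is two when $N^*\gg s^4/N^2$, and it rises to $K\ge3$ as $N^*$ falls below $s^{K+1}/N^{K-1}$. Optimal weighting of the observations is possible when $N^*\gg s^2$, while below this threshold a sandwich variance cannot be improved. Unlabeled data thus increase efficiency even when the model is correct and the covariance is known. The upper bound rests on a dimension-free factorization of the moments of every sub-Gaussian vector.
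\end{abstract}

\noindent{\it Keywords}: Semi-supervised learning; debiased estimator; generalized linear model; Bhattacharyya bound; minimax efficiency

\section{Introduction}

In many studies, covariates are recorded for far more subjects than outcomes are. When the regression model is correct the covariates are ancillary, and classical theory assigns no value to the unlabeled ones. Accordingly, work on semi-supervised efficiency has concentrated on misspecified models \citep{CC18,Ying26}. In high dimensions, however, the law of an ancillary covariate can matter \citep{RR97}, because it helps to remove the bias caused by regularization.

In this paper we study inference for the coordinate $\beta_1^*$ in the model
\begin{equation}\label{eq:model}
Y\mid X\sim f_{X^\tp\beta^*},\qquad \beta^*\in\R^p,\qquad |\beta^*|_0\le s,
\end{equation}
where $\{f_\theta\}_{\theta\in\R}$ is a known family of densities. We observe $N^*\ge N$ independent covariate vectors, of which $N$ are labeled.

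For $s\ll\sqrt N$ the problem is well understood. Debiased estimators are asymptotically normal \citep{ZZ14,vdG14,JM14}, and the inverse Fisher information is the efficiency bound \citep{JvdG18}. For larger $s$, the Gaussian linear model does not admit the root-$N$ rate when the design covariance $\Sigma$ is unknown and unstructured, but it does when $\Sigma$ is known \citep{CG17,JM18}. To exploit knowledge of $\Sigma$ in nonlinear models, Tu, Liu, Mao and Xu \citep{Tu23} proposed the DISSD estimator. It reweights the gradient so that only $\Sigma^{-1}$ is needed, and it estimates this matrix with the help of unlabeled data. In generalized linear models their limit theorem requires $s\ll N^{1/4}$ and gives a sandwich variance that generally exceeds the Fisher bound. This leaves open how far such a program can go, whether the loss of efficiency is necessary, and whether unlabeled data offer anything beyond $\Sigma$.

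We answer these questions by finding the best attainable asymptotic variance as a function of $(s,N,N^*)$. There are three contributions.
\begin{itemize}
\item We construct an asymptotically normal estimator for every sub-Gaussian design and for sparsity up to $N^{1-\varepsilon}$. Its variance is given in Table \ref{tab:compare}.
\item We prove a lower bound with the same constant, which holds even if $\Sigma$ is known. The sandwich form in \citep{Tu23} turns out to be optimal when $N^*\ll s^2$, provided that the inverse information of one response is replaced by a Bhattacharyya bound of the right order.
\item We prove a factorization of sub-Gaussian moments (Proposition \ref{prop:factor}). With enough covariates, it allows every bias term of order three or more to be estimated faster than $N^{-1/2}$. No independence, symmetry or log-concavity of the design is assumed.
\end{itemize}

\begin{table}[h]
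\centering\small
\caption{Asymptotic variances for one coefficient, ignoring logarithmic factors in the conditions. The quantities $V_K^\opt\le V_K^\lin$ are defined in \eqref{eq:V} and are nondecreasing in $K$.}\label{tab:compare}
\medskip
\begin{tabular}{lcccc}
\hline
Result & Sparsity & Number of covariate vectors & Variance & Optimal\\ \hline
\citep{vdG14,JvdG18} & $s\ll N^{1/2}$ & $N^*=N$ & $V_1^\opt$ & Yes\\
DISSD \citep{Tu23} & $s\ll N^{1/4}$ & $\gg s^3$ on one machine & $V_1^\lin$ & Not in general\\ \hline
This work & $s\gg N^{1/2}$ & $N^*\gg s^2$ & $V_2^\opt$ & Yes\\
This work & $s\gg N^{1/2}$ & $s^4/N^2\ll N^*\ll s^2$ & $V_2^\lin$ & Yes\\
This work, $K\ge3$ & $s\gg N^{1/2}$ & $s^{K+2}/N^{K}\ll N^*\ll s^{K+1}/N^{K-1}$ & $V_K^\lin$ & Yes\\ \hline
\end{tabular}
\end{table}

We work with pooled data, so the lower bound applies to every distributed protocol. For $s\gg N^{2/3}$ the optimal estimator in general uses an exhaustive search. Remark \ref{rem:fast} describes a fast alternative that loses only a constant factor in variance.

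\subsection{Paper Organization and Notations}

Section \ref{sec:work} explains the basic idea and defines the efficiency bound. Section \ref{sec:upper} gives the estimator and its theory, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:conclude} concludes. The Appendix contains the proofs.

We write $|\cdot|_q$ for entrywise norms, $\|\cdot\|$ for the operator norm, $\Sigma=\E XX^\tp$, $\Omega=\Sigma^{-1}$ and $\omega_1=\Omega e_1$. A random vector $\zeta$ is $\sigma$-sub-Gaussian if $\E\exp\{(v^\tp\zeta)^2/\sigma^2\}\le2$ for all unit vectors $v$. The symbols $\tO$ and $\tO_\PP$ hide powers of $\log N$.

A \emph{matrix-valued tensor} $M$ has a row index, a column index and $i$ further indices in $\{1,\dots,p\}$. Contracting the further indices with vectors gives a matrix $M(v_1,\dots,v_i)$. Attaching each further index to either the rows or the columns gives $2^i$ matrices, called flattenings. We denote their largest operator norm by $\fl M$.

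\section{Working Responses of Higher Order}\label{sec:work}

Let $\hat\beta$ be an initial estimator computed from separate data, and put $\delta=\beta^*-\hat\beta$. In a canonical generalized linear model with cumulant function $\psi$, the first coordinate of the DISSD update is
\begin{equation}\label{eq:dissd}
\hat\beta_1+\frac1N\sum_{i=1}^N a(X_i)R(Y_i,X_i^\tp\hat\beta),\qquad a(x)=\hat\omega_1^\tp x,\quad R(y,\theta)=\frac{y-\psi'(\theta)}{\psi''(\theta)}.
\end{equation}
It works because the weight satisfies $\E[a(X)X]\approx e_1$ and the working response satisfies $\E_{\theta+t}R(Y,\theta)=t+O(t^2)$. Since $t=X^\tp\delta$ has size about $\sqrt{s/N}$, the quadratic term matters as soon as $s\gg\sqrt N$.

More terms can be removed at a price in variance. Define
\[
S_j=\frac{\partial_\theta^jf_\theta}{j!\,f_\theta},\qquad G_K(\theta)=(\E_\theta S_iS_j)_{1\le i,j\le K},\qquad B_K(\theta)=[G_K(\theta)^{-1}]_{11}.
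\]
The $j$-th Taylor coefficient of $t\mapsto\E_{\theta+t}R$ is $\E_\theta[RS_j]$. Hence $R_K=e_1^\tp G_K^{-1}(S_1,\dots,S_K)^\tp$ has the least variance among responses with mean $t+O(|t|^{K+1})$. This variance is the Bhattacharyya bound $B_K(\theta)$ \citep{Bha46}, and $B_1$ is the inverse Fisher information.

With the response $R_K$, the asymptotic variance of \eqref{eq:dissd} is $\E[a(X)^2B_K(X^\tp\beta^*)]$. The linear weight $\omega_1^\tp x$, and the best weight subject to $\E[a(X)X]=e_1$, give respectively
\begin{equation}\label{eq:V}
V_K^\lin=\omega_1^\tp\E\big[B_K(X^\tp\beta^*)XX^\tp\big]\omega_1,\qquad
V_K^\opt=\Big[\Big(\E\frac{XX^\tp}{B_K(X^\tp\beta^*)}\Big)^{-1}\Big]_{11}.
\end{equation}

Let $s=N^{\alpha+o(1)}$ and $N^*=N^{\gamma+o(1)}$, where $0<\alpha<1\le\gamma$. A bias term of order $j$ is a weighted $j$-th moment of $X^\tp\delta$. Uniformly over sparse $\delta$, the covariates determine it only up to $\sqrt{s/N^*}\,(s/N)^{j/2}$. This exceeds $N^{-1/2}$ when
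\[
j<\kappa:=\frac{1+\alpha-\gamma}{1-\alpha}.
\]
We exclude the boundary cases $\alpha=1/2$ and $\kappa\in\{1,2,\dots\}$ throughout. We will show that the right order $K$ and the efficiency bound $V$ are
\begin{equation}\label{eq:phase}
K=\begin{cases}1,&\alpha<1/2,\\ \max\{2,\lfloor\kappa\rfloor\},&\alpha>1/2,\end{cases}
\qquad\quad
V=\begin{cases}V_K^\opt,&\kappa<1,\\ V_K^\lin,&\kappa>1.\end{cases}
\end{equation}
Here $\kappa<1$ means $\gamma>2\alpha$, which is automatic when $\alpha<1/2$.

\begin{example}\label{ex:poisson}
(Poisson regression) With mean $\mu=e^\theta$, we have $B_K=\sum_{j=1}^K(j-1)!/(j\mu^j)$. Every increase of $K$ in Table \ref{tab:compare} strictly increases the variance.
\end{example}

\begin{example}\label{ex:cauchy}
(Linear model) For standard Gaussian noise, $B_K=1$ for all $K$, so all regimes give $V=\Omega_{11}$. For standard Cauchy noise, $B_1=B_2=2$ and $B_3=B_4=12/5$. In that case $V$ equals the Fisher bound $2\Omega_{11}$ if and only if $N^*\gg s^4/N^2$.
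\end{example}

\begin{remark}
Estimating equations that are insensitive to a nuisance parameter up to a given order are not new. See \citep{WL96,MSZ18}, and especially Bonhomme, Jochmans and Weidner \citep{BJW24}, who build them from the Bhattacharyya basis. Jin, Mackey and Syrgkanis \citep{JMS25} obtain related upper and lower bounds on rates in the partially linear model. The question here is which orders must be paid for in variance. Orthogonalization alone requires the order $J=\lfloor1/(1-\alpha)\rfloor$, which can be far larger than $K$.
\end{remark}

\section{Efficient Semi-Supervised Debiased Estimator}\label{sec:upper}

From now on $J=\lfloor1/(1-\alpha)\rfloor$, so that $J\ge K$. Bias terms of order above $J$ are negligible. To attain \eqref{eq:phase}, we must estimate those of orders $K+1,\dots,J$ with error $o(N^{-1/2})$. Plugging in an estimate of $\delta$ does not work, because $\delta$ is already as small as the minimax estimation error.

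\subsection{Factorization of Sub-Gaussian Moments}

\begin{proposition}\label{prop:factor}
Let $Q$ be a finitely supported $\sigma$-sub-Gaussian law on $\R^p$. For each $x$ in its support there are homogeneous polynomials $h_i(x,\cdot)$ of degree $i\ge1$ and $u_k(x,\cdot)$ of degree $k\ge2$ such that, as power series in $\delta$,
\begin{equation}\label{eq:factor}
\exp(x^\tp\delta)=\Big\{1+\sum_{i\ge1}h_i(x,\delta)\Big\}\exp\Big\{\sum_{k\ge2}u_k(x,\delta)\Big\}.
\end{equation}
Moreover, the following hold with constants $C$ that depend only on $\sigma$ and the degree.
\begin{itemize}
\item[(i)] Let $U_k^x$ be the symmetric coefficient tensor of $u_k(x,\cdot)$. Viewed as a $p^b\times p^{k-b}$ matrix with $1\le b<k$, it has operator norm at most $C$.
\item[(ii)] Let $A$ be any matrix-valued function with $\|A(x)\|\le1$. The symmetric coefficient tensor $M$ of $\delta\mapsto\E_Q[A(X)h_i(X,\delta)]$ satisfies $\fl M\le C$.
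\end{itemize}
\end{proposition}

Comparing terms of equal degree in \eqref{eq:factor} and using (i), we get
\begin{equation}\label{eq:low}
h_1=x^\tp\delta,\qquad u_2=\tfrac12(x^\tp\delta)^2-h_2,\qquad |u_k|\le C|\delta|_2^k,\qquad |h_i|\le C(|x^\tp\delta|+|\delta|_2)^i.
\end{equation}
The proposition writes $(x^\tp\delta)^j$ as a sum of products of simple factors. The factors $h_i$, and $u_k$ for $k\ge3$, can be learned faster than $N^{-1/2}$ from independent noisy copies of $\delta$. The factor $u_2$ must be learned from the dispersion of the responses, at rate $N^{-1/2}$. For $j\ge3$, however, it is always multiplied by another small factor. This is why order two differs from all higher orders.

\begin{remark}
The proof couples $X$ with a Gaussian vector whose conditional laws are strongly log-concave. We take this idea from the work of Hua, Song and Tudose on Talagrand's convexity problem \citep{HST26}. It builds on a tensorization argument of J.~Liu, presented by van Handel \citep{vH25}. Lemma \ref{lem:complete} proves the version needed here. Bias correction by multilinear statistics is in the spirit of \citep{RLTV08}, and iterating the matrix Khintchine inequality is a classical device \citep{HP93}.
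\end{remark}

\subsection{Construction of the Estimator}\label{sec:construct}

Put $r=(\log N)^{C_0}\sqrt{s/N}$ and $\eta=(\log N)^{C_1}\sqrt{s/N^*}$, where $C_1$ is a sufficiently large constant. The constants $C_0,C_X$ and the interval $\Theta$ come from the conditions in Section \ref{sec:theory}.

\paragraph{Batches.} We set aside an initial batch and a bounded number, depending only on $J$, of \emph{gradient batches} and \emph{auxiliary pools}. Each receives $N_1=\lfloor N/\log N\rfloor$ labeled observations. The remaining $N_0=N-o(N)$ go to the \emph{main pool}. The unlabeled covariates are shared equally among the initial batch and the pools, so every pool has at least $cN^*/\log N$ covariate vectors. Write $\PP_0$ for the average over all covariates of the main pool.

The initial batch gives $\hat\beta$ and a symmetric matrix $\hat\Omega$. We round these, and all covariates, entrywise to the grid $(Np)^{-4}\mathbb Z$. Covariates of norm above $Np$ are replaced by zero. Let $\cV$ be the set of grid vectors $v$ with $|v|_0\le(C_0+1)s$ and $|v|_2\le r$. Then $\log|\cV|=\tO(s)$.

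\paragraph{Bounded working responses.} For $k\in\{K,J\}$, let $\tilde S$ be the vector $(S_0,\dots,S_k)^\tp$ if its norm is at most $\log N$, and zero otherwise. Let $\rho_{k,l}(y,\theta)$ be the entry with index $l$ of $(\E_\theta\tilde S\tilde S^\tp)^{-1}\tilde S$. We set it to zero if $\theta$ is at distance more than one from $\Theta$. Thus $\rho_{K,1}$ is a bounded version of $R_K$. Its bias coefficients are $b_j(\theta)=\E_\theta[\rho_{K,1}S_j]$.

\paragraph{Surrogate design and weights.} The law of $X$ cannot be estimated, but any sub-Gaussian law that fits the pools will serve. Let $Q$ be a $2C_X$-sub-Gaussian law on the finite set of rounded covariate values, and fix a factorization \eqref{eq:factor} for it. Let $a$ be a function with $|a|\le\log N$. Put $\bar h_i(x,v)=h_i(x,v)\ind(|x^\tp v|\le r\log N)$. Let $\mathcal F(Q,a)$ consist of all products of at most $J+1$ of the functions
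\[
a(x)b_j(x^\tp\hat\beta),\qquad \bar h_i(x,v)/r^i,\qquad u_k(x,v)/r^k\qquad(i,j,k\le J,\ v\in\cV).
\]
We call $(Q,a)$ \emph{admissible} if every pool lies in the support of $Q$, and the average of every $F\in\mathcal F(Q,a)$ over every pool is within $\eta$ of $\E_QF$. The bias terms to be removed are
\[
T_j=\E_Q\big[a(X)b_j(X^\tp\hat\beta)(X^\tp\delta)^j\big],\qquad K<j\le J.
\]
The procedure is stated in Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Efficient semi-supervised debiased estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hat\beta$ and $\hat\Omega$ from the initial batch.
\STATE Choose an admissible pair $(Q,a)$, looking only at $\hat\beta$, $\hat\Omega$ and the unordered covariates of each pool. Write $\hat\sigma^2=\PP_0[a(x)^2B_K(x^\tp\hat\beta)]$.\\
If $\kappa>1$, require $a(x)=\hat\omega_1^\tp x\,\ind(|\hat\omega_1^\tp x|\le\log N)$.\\
If $\kappa<1$, require $|\PP_0[a(x)x]-e_1|_\infty\le\eta/\sqrt s$, and minimize $\hat\sigma^2$ to within $1/N$.\\
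If there is no such pair, return $\hat\beta_1$ and $\hat\sigma=1$.
\STATE For $K<j\le J$, expand $T_j$ by \eqref{eq:factor}. Fit the factors one at a time on fresh batches, as specified in the proof of Theorem \ref{thm:bias}, to obtain $\hat T_j$.
\STATE Summing over the labeled observations of the main pool, return $\hat\sigma$ and
\[
\tilde\beta_1=\hat\beta_1+\frac1{N_0}\sum_ia(X_i)\rho_{K,1}(Y_i,X_i^\tp\hat\beta)-\sum_{j=K+1}^J\hat T_j.
\]
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results for the Estimator}\label{sec:theory}

The following conditions are imposed with constants that do not depend on $N$.

\begin{condition}\label{c:size}
We have $|\beta^*|_0\le s=N^{\alpha+o(1)}$, $N^*=N^{\gamma+o(1)}$ and $\log p=O(\log N)$.
\end{condition}

\begin{condition}\label{c:X}
The covariate $X$ is $C_X$-sub-Gaussian and $\|\Omega\|\le C_X$. There is a compact interval $\Theta$ with $\PP(X^\tp\beta^*\notin\Theta)\le(N^*)^{-2}$.
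\end{condition}

\begin{condition}\label{c:f}
The density $f_\theta(y)$ is positive and infinitely differentiable in $\theta$. For each $\theta$, the functions $\partial_\theta^jf_\theta$, $j\ge0$, are linearly independent. For each compact interval $I$ and each $j\ge0$, the function $\sup_{\theta\in I}|\partial_\theta^jf_\theta|^2/\inf_{\theta\in I}f_\theta$ is integrable with respect to the dominating measure.
\end{condition}

\begin{condition}\label{c:init}
For some $c_0>0$ and $C_0\ge1$, with probability tending to one,
\[
|\hat\beta|_0\le C_0s,\qquad|\hat\beta-\beta^*|_2\le r/2,\qquad\|\hat\Omega-\Omega\|\le s^{-1/2}N^{-c_0}.
\]
\end{condition}

Condition \ref{c:X} parallels the design conditions of \citep{Tu23}. In view of it, we extend $B_K$ outside $\Theta$ by its value at the nearest endpoint. Condition \ref{c:f} is checked for our examples in Appendix \ref{app:examples}. As in \citep{Tu23}, we take a rate-optimal initial estimator as given. The bound on $\hat\Omega$ is trivial when $\Sigma$ is known. It also holds for the estimator of \citep{CLL11} when the rows of $\Omega$ have bounded $\ell_1$-norm and at most $s_\Omega$ nonzero entries, with $s_\Omega^2s\le(N^*)^{1-\varepsilon}$.

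\begin{theorem}\label{thm:bias}
(Estimation of the bias) Under Conditions \ref{c:size} to \ref{c:init}, for $K<j\le J$,
\[
\hat T_j-T_j=\tO_\PP\big(r^{j-2}N^{-1/2}+\eta r^j\big).
\]
\end{theorem}

Every such $j$ is at least three and exceeds $\kappa$, so both terms are $o(N^{-1/2})$.

\begin{theorem}\label{thm:upper}
(Asymptotic normality) Along every sequence of models satisfying Conditions \ref{c:size} to \ref{c:init},
\[
\frac{\sqrt N(\tilde\beta_1-\beta_1^*)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma^2\le V+o_\PP(1),
\]
where $V$ is given by \eqref{eq:phase}.
\end{theorem}

In particular, the Wald intervals based on $\tilde\beta_1$ and $\hat\sigma$ have correct asymptotic coverage, uniformly over these models.

\begin{remark}\label{rem:fast}
If the order $J$ is used in place of $K$, neither $Q$ nor $\hat T_j$ is needed. The same proof then gives Theorem \ref{thm:upper} with $V_J^\lin$ or $V_J^\opt$. With linear weights, this is one DISSD step with a different working response. With optimal weights, it requires one quadratic program of the type in \citep{JM14}. For $\alpha<2/3$ we have $J=K$, so these fast estimators are already optimal.
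\end{remark}

\section{Minimax Lower Bound}\label{sec:lower}

We now show that \eqref{eq:phase} cannot be improved around any fixed low-dimensional model. Fix a bounded random vector $Z\in\R^d$ with $\E ZZ^\tp$ nonsingular, and fix $\beta_Z\in\R^d$. Let $V_0$ be the value of $V$ in \eqref{eq:phase} for the design $Z$ and the coefficient $\beta_Z$. Take $\Theta$ to contain the support of $Z^\tp\beta_Z$ in its interior, and take $C_X$ large enough in terms of $Z$.

Let $\mathcal M_N(\varepsilon)$ be the set of pairs $(P,\beta)$, consisting of a design law and a coefficient vector, such that Conditions \ref{c:size} and \ref{c:X} hold, the first $d$ covariates are distributed as $Z$, and
\[
|\beta-(\beta_Z,0)|_2\le2\sqrt{s/N},\qquad|V(P,\beta)-V_0|\le\varepsilon.
\]
For a bounded loss $\ell(x)\ge0$ that is a nondecreasing function of $|x|$, define
\[
\mathcal R_N(\varepsilon)=\inf_{\check\beta_1}\ \sup_{(P,\beta)\in\mathcal M_N(\varepsilon)}\E\,\ell\big(\sqrt N(\check\beta_1-\beta_1)\big).
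\]
The infimum is over all functions of the labeled data, the unlabeled data and the true $\Sigma$.

\begin{theorem}\label{thm:lower}
Assume Condition \ref{c:f} and $p/s^2\to\infty$, and let $\xi\sim\mathcal N(0,1)$. For every $\varepsilon>0$,
\[
\liminf_{N\to\infty}\mathcal R_N(\varepsilon)\ge\E\,\ell(\sqrt{V_0}\,\xi).
\]
When $\kappa<1$, this remains true if the estimator is given the entire law of $X$.
\end{theorem}

Condition \ref{c:init} holds on $\mathcal M_N(\varepsilon)$ with $\hat\beta=(\beta_Z,0)$ and $\hat\Omega=\Omega$. Theorem \ref{thm:upper} therefore gives $\limsup_N\mathcal R_N(\varepsilon)\le\E\,\ell(\sqrt{V_0+\varepsilon}\,\xi)$, and we obtain the exact minimax risk.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:lower},
\[
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\mathcal R_N(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\varepsilon)=\E\,\ell(\sqrt{V_0}\,\xi).
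\]
\end{corollary}

The proof hides many weak coefficients on a random support, as in \citep{CG17}. They act as an unobserved random effect. A suitable known design frees the conditional variance of this effect given $Z$. An undetectable change of the design, which leaves $\Sigma$ fixed, frees its other conditional moments of order $j<\kappa$. The bound is thus a worst case over the nuisance covariates. A smaller variance may be possible when the design is known to have special structure.

\begin{remark}
Logistic regression violates the independence in Condition \ref{c:f}, since $S_2=(1/2-\psi')S_1$. Suppose that $\alpha>1/2$ and that $Z^\tp\beta_Z$ is bounded away from zero. In Appendix \ref{app:lower}, take $\Delta=e_1$, $g_2=-Z_1/\{1/2-\psi'(Z^\tp\beta_Z)\}$ and $\cJ=\emptyset$. The limiting score then vanishes. Hence no estimator is uniformly root-$N$ consistent, whatever the number of unlabeled observations.
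\end{remark}

\section{Concluding Remarks and Future Study}\label{sec:conclude}

Beyond the square-root sparsity level, the covariance matrix does not capture all that unlabeled data can offer. Additional covariates first lower the order of the Bhattacharyya bound, one step at a time, and then permit optimal weighting. In the minimax sense, $N^*\gg s^2$ covariate vectors are as good as the design law itself.

Several questions remain. We do not know whether the bound can be attained in polynomial time when $J>K$, or how much communication it requires in a distributed setup. We have also not treated the boundaries between regimes or an unknown noise density, and the lower bound does not cover $p=O(s^2)$.

\appendix
\section{Appendix}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:known}
The following results are known.
\begin{itemize}
\item[(a)] (Talagrand's comparison theorem, \citep[Corollary 8.6.3]{Ver18}) Let $\zeta$ be centered and $\sigma$-sub-Gaussian, and let $g$ be standard Gaussian. For every bounded set $T$, $\E\sup_{t\in T}t^\tp\zeta\le C\sigma\,\E\sup_{t\in T}t^\tp g$.
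\item[(b)] (\citep[Theorem 4.1.1]{Tro15}) For $d_1\times d_2$ matrices $A_l$ and independent standard Gaussian or Rademacher variables $g_l$,
\[
\E\Big\|\sum_lg_lA_l\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_lA_lA_l^\tp\Big\|,\Big\|\sum_lA_l^\tp A_l\Big\|\Big\}^{1/2}.
\]
By symmetrization, an average of $n$ independent matrices of norm at most one has expected distance at most $C\sqrt{\log(d_1+d_2)/n}$ from its mean.
\item[(c)] (\citep[Theorem 4]{Hoe63}, \citep{GN10}) Consider the sum of a sample from a finite population of numbers or matrices. A convex function of this sum has no larger expectation under sampling without replacement than with replacement.
\item[(d)] (\citep{BL76}) If a probability measure $\nu$ has a log-concave density relative to $\mathcal N(0,\tau^2I)$, then $\mathrm{Var}_\nu F\le\tau^2\int|\nabla F|_2^2\,d\nu$ for smooth $F$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:complete}
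Let $Q$ be a finitely supported $\sigma$-sub-Gaussian law. Let $\nu_*=\mathcal N(0,\tau^2I)$, where $\tau=C\sigma$ for a large universal constant $C$. For each $x$ in the support of $Q$ there is a probability measure $\nu_x=\varphi_x\nu_*$ with mean $x$, such that each $\varphi_x$ is log-concave and $\sum_xQ(x)\varphi_x\le2$.
\end{lemma}

\begin{proof}
For each $x$, form two atoms $x$ and $-x$, each of mass $Q(x)/2$. List all atoms as $x_i$, with masses $q_i$. This law is centered and $\sigma$-sub-Gaussian. Let $G\sim\nu_*$. For vectors $v_i$ and scalars $c_i$ with $\sum q_iv_i=0$ and $\sum q_ic_i=0$, put $W(v,c)=\E\max_i(v_i^\tp G+c_i)$. We claim that
\begin{equation}\label{eq:convex}
2\sum_iq_iv_i^\tp x_i\le W(v,c).
\end{equation}
Draw indices $I_1,\dots,I_m$ independently from $(q_i)$. The vector $\zeta=(2x_{I_1},\dots,2x_{I_m})$ is centered and $C'\sigma$-sub-Gaussian. Let $T$ be the set of all $(v_{i_1},\dots,v_{i_m})$ with $\sum_lc_{i_l}\ge-m^{2/3}$. As $m\to\infty$, the sampled indices satisfy this constraint with probability tending to one. Lemma \ref{lem:known}(a) therefore gives
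\[
2m\sum_iq_iv_i^\tp x_i-o(m)\le\E\sup_{t\in T}t^\tp\zeta\le\E\sup_{t\in T}t^\tp(G_1,\dots,G_m)\le mW(v,c)+m^{2/3},
\]
where the $G_l$ are independent copies of $G$. This proves \eqref{eq:convex}.

Now consider
\[
\Phi(v,c)=\E\log\sum_iq_ie^{v_i^\tp G+c_i}-\sum_iq_i(v_i^\tp x_i+c_i).
\]
On the subspace $\{\sum q_iv_i=0,\ \sum q_ic_i=0\}$, inequality \eqref{eq:convex} gives $\Phi\ge W/2+\log\min_iq_i$. There $W$ is continuous and positively homogeneous. It is also positive away from the origin, because the affine functions $v_i^\tp g+c_i$ have weighted average zero. Hence $\Phi$ attains its minimum on the subspace. This minimum is global, since $\Phi$ is unchanged when a common pair is added to all $(v_i,c_i)$.

At the minimizer, put $\varphi_i(g)=e^{v_i^\tp g+c_i}/\sum_lq_le^{v_l^\tp g+c_l}$. These functions are log-concave and satisfy $\sum_iq_i\varphi_i=1$. The first-order conditions read $\E\varphi_i(G)=1$ and $\E[G\varphi_i(G)]=x_i$. Keeping the first atom of each pair proves the lemma.
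\end{proof}

\begin{lemma}\label{lem:chaos}
Let $|\delta|_2\le r$ and $\sigma=\tO(N^{-1/2})$. Let $D_1,\dots,D_i$ be independent vectors such that $|\E D_l-\delta|_2\le\sigma$ and $D_l-\E D_l$ is $\sigma$-sub-Gaussian. For fixed $i\ge1$ and every matrix-valued tensor $M$ with dimensions polynomial in $N$,
\[
\E\|M(D_1,\dots,D_i)-M(\delta,\dots,\delta)\|=\tO(r^{i-1}N^{-1/2})\,\fl M.
\]
\end{lemma}

\begin{proof}
Contracting one index with a fixed vector $v$ gives $\fl{M(v)}\le|v|_2\fl M$. Next let $\zeta$ be centered and $\sigma$-sub-Gaussian. Each flattening of $M(\zeta)$ has the form $\sum_l\zeta_lA_l$, where the block row and the block column formed by the $A_l$ are both flattenings of $M$. The operator norm of this sum is a supremum of linear functions of $\zeta$. Thus Lemma \ref{lem:known}(a) and (b) give $\E\fl{M(\zeta)}\le C\sigma\sqrt{\log N}\fl M$.

Write $D_l=\delta+(D_l-\delta)$, expand, and contract one index at a time. A term with $b\ge1$ factors $D_l-\delta$ has expected norm $\tO(r^{i-b}N^{-b/2})\fl M$. Since $r\ge N^{-1/2}$, the lemma follows.
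\end{proof}

\subsection{Proof of Theories in Section \ref{sec:upper}}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Take $\nu_x$ from Lemma \ref{lem:complete} and define
\[
L_x(\delta)=\log\int e^{g^\tp\delta}d\nu_x(g),\qquad\Psi(x,\delta)=\exp\{L_x(\delta)-\tau^2|\delta|_2^2/2\}.
\]
Let $h_i$ be the Taylor term of degree $i$ of $\Psi$, and let $u_k$ be the term of degree $k$ of $-\log\Psi$. The linear term of $\log\Psi$ is $x^\tp\delta$, which gives \eqref{eq:factor}.

Let $\nu$ be either $\nu_x$ or $\nu_*$, with cumulant generating function $L$. Expand
\[
E_\lambda(g):=e^{\lambda^\tp g-L(\lambda)}=\sum_{b\ge0}\langle H_b(g),\lambda^{\otimes b}\rangle
\]
with symmetric tensors $H_b(g)$. Since $\int E_\lambda d\nu=1$, we have $\int H_b\,d\nu=0$ for $b\ge1$. Since $\nabla_gE_\lambda=\lambda E_\lambda$, we have $\partial_{g_l}\langle H_b,T\rangle=\langle H_{b-1},T(e_l)\rangle$ for symmetric $T$. Induction on $b$ with Lemma \ref{lem:known}(d) yields
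\begin{equation}\label{eq:appell}
\int\langle H_b,T\rangle^2d\nu\le\tau^{2b}|T|_2^2.
\end{equation}
This extends to all $T$, because symmetrization does not increase $|T|_2$.

Call a matrix-valued power series in $(\lambda,\mu)$ \emph{bounded} if each term of bidegree $(b,b')$ can be written as $(I\otimes\lambda^{\otimes b})^\tp W_{bb'}(I\otimes\mu^{\otimes b'})$ with $\|W_{bb'}\|\le C(b,b',\tau)$. We use three facts.
\begin{enumerate}
\item If $\|\bar A(g)\|\le2$ for all $g$, then $\int\bar AE_\lambda E_\mu\,d\nu$ is bounded. Indeed, for families of tensors $(T_m)$ and $(T'_{m'})$, Cauchy--Schwarz and \eqref{eq:appell} give
\[
\int\sum_{m,m'}\langle H_b,T_m\rangle\bar A_{mm'}\langle H_{b'},T'_{m'}\rangle\,d\nu\le2\tau^{b+b'}\Big(\sum_m|T_m|_2^2\sum_{m'}|T'_{m'}|_2^2\Big)^{1/2}.
\]
\item The product of a bounded series and a bounded scalar series is bounded, since operator norms multiply under Kronecker products. Hence the logarithm of a bounded scalar series with constant term one is bounded.
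\item Suppose that $W_{bb'}$ represents the term of bidegree $(b,b')$ of a series $F(\lambda+\mu)$. Compose it on both sides with the orthogonal projections onto symmetric tensors. The result is $\binom{b+b'}{b}$ times the corresponding flattening of the symmetric coefficient tensor of degree $b+b'$ of $F$. That flattening therefore has norm at most $\|W_{bb'}\|$.
\end{enumerate}

With $\nu=\nu_x$, the series $\log\int E_\lambda E_\mu\,d\nu_x=L_x(\lambda+\mu)-L_x(\lambda)-L_x(\mu)$ is bounded. Its terms with $b,b'\ge1$ are those of $L_x(\lambda+\mu)$. The quadratic form $\tau^2|\delta|_2^2/2$ has operator norm $\tau^2/2$, so (i) follows.

For (ii), put $\bar A(g)=\sum_xQ(x)\varphi_x(g)A(x)$, so that $\|\bar A(g)\|\le2$. With $\nu=\nu_*$,
\[
\E_Q[A(X)\Psi(X,\lambda+\mu)]=e^{-\tau^2\lambda^\tp\mu}\int\bar AE_\lambda E_\mu\,d\nu_*.
\]
The first factor is bounded because $(\lambda^\tp\mu)^b=\langle\lambda^{\otimes b},\mu^{\otimes b}\rangle$. The three facts now give (ii).
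\end{proof}

\paragraph{Reduction to the grid.} Condition \ref{c:X} and the Paley--Zygmund inequality give $|\beta^*|_2\le C$. Rounding $X$ and $\beta^*$ thus changes $X^\tp\beta^*$ by $O(N^{-3})$, outside an event of exponentially small probability. By Condition \ref{c:f}, $\theta\mapsto f_\theta$ is Lipschitz in total variation near $\Theta$. So the rounded data are within total variation $o(1)$ of data from \eqref{eq:model} with rounded design and rounded coefficient. Rounding changes $\Omega$ by $O(N^{-3})$ and $V$ by $o(1)$.

We may therefore assume that $X$ and $\beta^*$ lie on the grid, with $X$ being $2C_X$-sub-Gaussian. We condition on an initial batch satisfying the bounds of Condition \ref{c:init}, so that $\delta\in\cV$. The choice of $(Q,a)$ is a function of discrete data and is therefore measurable.

\paragraph{Moments of the responses.} By Condition \ref{c:f} and dominated convergence, $\E_\theta\tilde S\tilde S^\tp$ converges uniformly on compact sets to a continuous positive definite matrix. Hence $|\rho_{k,l}|\le C\log N$, $|b_j|\le C$, and $\E_\theta\rho_{K,1}^2=[G_K(\theta)^{-1}]_{11}+o(1)$ near $\Theta$. By construction, $\E_\theta[\rho_{k,l}S_j]=\ind(j=l)$ for $0\le j\le k$.

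Write $t=x^\tp\delta$ and evaluate all responses at $\theta=x^\tp\hat\beta$. If $x^\tp\beta^*$ is within $1/2$ of $\Theta$, then
\begin{equation}\label{eq:mean}
\E[\rho_{K,1}\mid x]=t+\sum_{j=K+1}^Jb_jt^j+\tO(|t|^{J+1}),\qquad\E[\rho_{J,l}\mid x]=t^l+\tO(|t|^{J+1}).
\end{equation}
For $|t|\le1/2$ this is Taylor's formula, and for larger $|t|$ it follows from boundedness. If moreover $t=\tO(r)$ and $x^\tp\beta^*$ is within $o(1)$ of $\Theta$, then $\mathrm{Var}(\rho_{K,1}\mid x)=B_K(x^\tp\hat\beta)+o(1)$ uniformly.

Each gradient batch provides a vector $D=N_1^{-1}\sum_i\hat\Omega X_i\rho_{J,1}(Y_i,X_i^\tp\hat\beta)$. By \eqref{eq:mean} and Condition \ref{c:X},
\[
|\E D-\delta|_2\le\|\hat\Omega\Sigma-I\|r+\tO(r^{J+1}+1/N^*)=o(N^{-1/2}).
\]
Also $D-\E D$ is $\tO(N^{-1/2})$-sub-Gaussian. These vectors thus satisfy the hypotheses of Lemma \ref{lem:chaos}, and they are independent of $(Q,a)$.

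\begin{lemma}\label{lem:event}
There is an event $\cE$, determined by the unordered covariates of the pools and with $\PP(\cE)\to1$, on which the following hold.
\begin{itemize}
\item[(i)] Every pool covariate has $|x^\tp\delta|\le r\log N$ and has $x^\tp\beta^*$ within $o(1)$ of $\Theta$.
\item[(ii)] Step 2 of Algorithm \ref{alg} succeeds, and $c\le\hat\sigma^2\le V+o(1)$ for a constant $c>0$.
\item[(iii)] $\PP_0[a(x)x^\tp\delta]=\delta_1+o(N^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a union bound. If $\kappa>1$, let $a^\circ$ be the prescribed weight. If $\kappa<1$, let $a^\circ(x)=e_1^\tp H^{-1}x/B_K(x^\tp\hat\beta)$ with $H=\E[XX^\tp/B_K(X^\tp\hat\beta)]$, set to zero where its absolute value exceeds $\log N$. By sub-Gaussianity, truncations at this level change expectations by less than any power of $1/N$. The same is true of the truncation in $\bar h_i$ under any admissible $Q$. We ignore such errors from now on.

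Let $P$ be the true design law. The class $\mathcal F(P,a^\circ)$ does not depend on the pools. It has $\exp\{\tO(s)\}$ members, each bounded by $\tO(1)$. By Hoeffding's inequality, $(P,a^\circ)$ is admissible with probability tending to one when $C_1$ is large.

For a bounded uniformly continuous function $\phi$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cont}
\big\|\E[\{\phi(X^\tp\beta)-\phi(X^\tp\beta')\}XX^\tp]\big\|\to0\qquad\text{whenever }|\beta-\beta'|_2\to0.
\end{equation}
Applying this with $\phi=B_K$ or $\phi=1/B_K$, and using Chebyshev's inequality, we get $\PP_0[(a^\circ)^2B_K(x^\tp\hat\beta)]=V+o_\PP(1)$.

Suppose that $\kappa>1$. Then $a=a^\circ$, which gives (ii) because $V$ is bounded away from zero. Also $\PP_0[a\,x^\tp\delta]=\hat\omega_1^\tp\Sigma\delta+O_\PP(rN^{-1/2})$, and Condition \ref{c:init} gives (iii).

Suppose that $\kappa<1$. By Bernstein's inequality, $a^\circ$ satisfies the balance constraint with probability tending to one. The minimization then gives $\hat\sigma^2\le V+o_\PP(1)$. The lower bound follows from $\PP_0[a\,x_1]\to1$, $\PP_0[x_1^2]\le C$ and Cauchy--Schwarz. Finally, the error in (iii) is at most $|\delta|_1\eta/\sqrt s\le C\eta r$, which is $o(N^{-1/2})$ since $\kappa<1$.
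\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Condition on the unordered covariates of the pools and assume $\cE$. By \eqref{eq:factor}, $(x^\tp\delta)^j$ is a fixed linear combination of products $h_iu_{k_1}\cdots u_{k_m}$ with $i+k_1+\dots+k_m=j$, where $h_0=1$. It suffices to treat one product. Put $F_0=\bar h_i/r^i$, with $F_0=1$ if $i=0$, and put $F_l=u_{k_l}/r^{k_l}$ for $1\le l\le m$. Define the known function
\[
\Gamma(v_0,\dots,v_m)=\E_Q\Big[a(X)b_j(X^\tp\hat\beta)\prod_{l=0}^mF_l(X,v_l)\Big],\qquad v_l\in\cV.
\]
We must estimate $\Gamma(\delta,\dots,\delta)$ with error $\tO_\PP(\epsilon)$, where $\epsilon=r^{-2}N^{-1/2}+\eta$.

We choose $\hat v_0,\dots,\hat v_m\in\cV$ in turn, using fresh batches at each step. If $i=0$, we set $\hat v_0=0$ and skip step $0$. At step $l$ we will construct a function $\hat\Gamma_l$ such that
\begin{equation}\label{eq:step}
\max_{v_{l+1},\dots,v_m\in\cV}\big|\hat\Gamma_l(v_{l+1},\dots,v_m)-\Gamma(\hat v_0,\dots,\hat v_{l-1},v,v_{l+1},\dots,v_m)\big|
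\end{equation}
is $\tO_\PP(\epsilon)$ at $v=\delta$. We let $\hat v_l$ minimize \eqref{eq:step} over $v\in\cV$. Since $\delta\in\cV$, the triangle inequality gives
\[
\Gamma(\hat v_0,\dots,\hat v_{l-1},\hat v_l,\delta,\dots,\delta)-\Gamma(\hat v_0,\dots,\hat v_{l-1},\delta,\delta,\dots,\delta)=\tO_\PP(\epsilon).
\]
Summing over $l$ shows that $r^j\Gamma(\hat v_0,\dots,\hat v_m)$ has the required accuracy. The estimator $\hat T_j$ is the corresponding linear combination over all products.

It remains to construct $\hat\Gamma_l$. View each $U_k^x$ as a $p\times p^{k-1}$ matrix, and put
\[
A(x)=a(x)b_j(x^\tp\hat\beta)\prod_{l'<l}F_{l'}(x,\hat v_{l'})\ \bigotimes_{l'>l}U_{k_{l'}}^x.
\]
This matrix is known before step $l$, and its dimensions are at most $p^J$. By Proposition \ref{prop:factor}(i) and \eqref{eq:low}, $\|A(x)\|=\tO(1)$. At $v=\delta$, the value of $\Gamma$ in \eqref{eq:step} equals
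\[
w^\tp\E_Q[A(X)F_l(X,\delta)]\,w',
\]
where $w$ and $w'$ are tensor products of the vectors $v_{l'}/r$, $l'>l$, and have norm at most one. We take $\hat\Gamma_l=w^\tp\hat Aw'$, with $\hat A$ chosen according to the type of $F_l$.

\emph{Case 1: $l=0$.} Let $M$ be the coefficient tensor of $\E_Q[A(X)h_i(X,\cdot)]$, and put $\hat A=r^{-i}M(D_1,\dots,D_i)$. By Proposition \ref{prop:factor}(ii) and Lemma \ref{lem:chaos}, the error in operator norm is $\tO_\PP(r^{-1}N^{-1/2})$.

\emph{Case 2: $l\ge1$ and $k=k_l\ge3$.} Fix $x$ and treat the first two indices of $U_k^x$ as row and column. Put $W_x=U_k^x(\delta,\dots,\delta)$, with $k-2$ copies of $\delta$. Then $u_k(x,\delta)=\delta^\tp W_x\delta$. Proposition \ref{prop:factor}(i) gives $\fl{U_k^x}\le C$. Applied with $b=2<k$, it also gives $|W_x|_2\le Cr^{k-2}$.

Among the matrices obeying this last bound, let $\hat W_x$ be one closest in operator norm to $U_k^x(D_1,\dots,D_{k-2})$. Lemma \ref{lem:chaos} gives $\E\|\hat W_x-W_x\|=\tO(r^{k-3}N^{-1/2})$. Put $\hat u(x)=D_{k-1}^\tp\hat W_xD_k$. As a tensor with trivial row and column indices, $\hat W_x$ has $\fl{\hat W_x}=|\hat W_x|_2$. A second application of Lemma \ref{lem:chaos} therefore yields
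\[
\E|\hat u(x)-u_k(x,\delta)|\le\E|\hat u(x)-\delta^\tp\hat W_x\delta|+r^2\,\E\|\hat W_x-W_x\|=\tO(r^{k-1}N^{-1/2}).
\]
Put $\hat A=r^{-k}\E_Q[A(X)\hat u(X)]$. By Fubini's theorem, its error in operator norm is $\tO_\PP(r^{-1}N^{-1/2})$.

\emph{Case 3: $l\ge1$ and $k_l=2$.} By \eqref{eq:low}, $u_2=(x^\tp\delta)^2/2-h_2$. Let $M$ be the coefficient tensor of $\E_Q[A(X)h_2(X,\cdot)]$. Summing over the labeled observations of a fresh auxiliary pool, put
\[
\hat A=r^{-2}\Big\{\frac1{2N_1}\sum_iA(X_i)\rho_{J,2}(Y_i,X_i^\tp\hat\beta)-M(D_1,D_2)\Big\}.
\]
The term $M(D_1,D_2)$ is handled as in Case 1. For the sum, imagine that every covariate of the pool has a label. The observed labels then form a uniform sample without replacement. Given the unordered covariates, both this sample and the labels are independent of $A$.

Apply Lemma \ref{lem:known}(b) and (c) to the sampling, then Lemma \ref{lem:known}(b) to the labels, and use \eqref{eq:mean}. It follows that the labeled average of $A\rho_{J,2}$ is within $\tO_\PP(N^{-1/2})$, in operator norm, of the pool average of $A(x)(x^\tp\delta)^2$. On $\cE$ we have $x^\tp\delta=\bar h_1(x,\delta)$ throughout the pool. Moreover, $w^\tp A(x)w'\,\bar h_1(x,\delta)^2/r^2$ belongs to $\mathcal F(Q,a)$ for all $v_{l+1},\dots,v_m\in\cV$. Its pool average is thus within $\eta$ of its mean under $Q$. Hence \eqref{eq:step} at $v=\delta$ is $\tO_\PP(r^{-2}N^{-1/2}+\eta)$, which completes the proof.
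\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on $\cE$. For the labeled observations of the main pool, write $a_i=a(X_i)$ and $\rho_i=\rho_{K,1}(Y_i,X_i^\tp\hat\beta)$. Then
\begin{equation}\label{eq:decomp}
\tilde\beta_1-\beta_1^*=\frac1{N_0}\sum_ia_i\{\rho_i-\E[\rho_i\mid X_i]\}+\Big\{\frac1{N_0}\sum_ia_i\E[\rho_i\mid X_i]-\delta_1-\sum_{j=K+1}^J\hat T_j\Big\}.
\end{equation}
Given the unordered covariates, the labeled ones form a uniform sample without replacement, and $a$ is fixed. By \eqref{eq:mean}, $a(x)\E[\rho_{K,1}\mid x]=\tO(r)$ on the pool. Its labeled average therefore differs from its pool average by $\tO_\PP(rN^{-1/2})$. By \eqref{eq:mean}, admissibility and Lemma \ref{lem:event}(iii), the pool average equals
\[
\delta_1+\sum_{j=K+1}^JT_j+\tO(\eta r^{K+1}+r^{J+1})+o(N^{-1/2}).
\]
We have $K+1>\kappa$ and $(J+1)(1-\alpha)>1$. Together with Theorem \ref{thm:bias}, this shows that the second term of \eqref{eq:decomp} is $o_\PP(N^{-1/2})$.

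Now condition also on which covariates are labeled. The first term of \eqref{eq:decomp} is an average of independent centered variables bounded by $\tO(1)$. Their average variance is
\[
\frac{1+o(1)}{N_0}\sum_ia_i^2B_K(X_i^\tp\hat\beta)=\hat\sigma^2+o_\PP(1),
\]
which is bounded away from zero. Lyapunov's central limit theorem, $N_0/N\to1$ and Lemma \ref{lem:event}(ii) complete the proof.
\end{proof}

\subsection{Proof of Theories in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the least favorable score.} Put $\theta_0=Z^\tp\beta_Z$, and evaluate $B_K$, $S_j$ and $R_K$ at $\theta_0$. Write $R_K=\sum_{j=1}^Kc_jS_j$, where $c_1=B_K$. Let
\[
a=\begin{cases}e_1^\tp(\E ZZ^\tp)^{-1}Z,&\kappa>1,\\ e_1^\tp\{\E(ZZ^\tp/B_K)\}^{-1}Z/B_K,&\kappa<1,\end{cases}
\]
and define
\[
\Delta=(\E ZZ^\tp)^{-1}\E[aB_KZ],\qquad g_1=aB_K-\Delta^\tp Z,\qquad g_j=ac_j\quad(2\le j\le K).
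\]
The $g_j$ are bounded functions of $Z$. We have $\E[g_1Z]=0$, and $g_1=0$ when $\kappa<1$. The score
\[
\dot l:=aR_K=(\Delta^\tp Z+g_1)S_1+\sum_{j=2}^Kg_jS_j
\]
satisfies $\E\dot l^2=\E[a^2B_K]=\Delta_1=V_0$ in both cases.

\emph{Step 2: the hypotheses.} Assume for now that $\alpha>1/2$. Put $s'=s-d$ and $\varrho=\sqrt{s'/N}$. Let $\cJ=\emptyset$ if $\kappa<1$, and $\cJ=\{1,\dots,K\}\setminus\{2\}$ if $\kappa>1$. Put $\epsilon_N=\sum_{j\in\cJ}\varrho^{-j}N^{-1/2}$. Every $j\in\cJ$ is smaller than $\kappa$, so
\begin{equation}\label{eq:hidden}
N^*\epsilon_N^2=o(s),\qquad\text{and in particular }\epsilon_N\to0.
\end{equation}
Choose bounded functions $q_j$ with $\E[q_j(\xi)\xi^i]=\ind(i=j)$ for $0\le i\le K$. Suitable polynomials restricted to $[-1,1]$ will do. For fixed $t\in\R$, define
\[
\sigma_t^2(Z)=1+\frac{tg_2}{\varrho^2\sqrt N},\qquad\pi_t(Z,\xi)=1+\frac t{\sqrt N}\sum_{j\in\cJ}\frac{g_jq_j(\xi)}{(\varrho\sigma_t)^j}.
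\]
Both tend to one uniformly.

Fix a finite set $\cT\subset\R$. To each $t\in\cT$, assign its own block of $p'=\lfloor(p-d)/|\cT|\rfloor$ coordinates. Under the reference design $P^\circ$, block $t$ equals $\sigma_t(Z)W_t$. Here the $W_t$, and any leftover coordinates, are independent standard Gaussian vectors, independent of $Z$.

For a subset $S$ of block $t$ with $|S|=s'$, put $\xi_S=\sum_{l\in S}W_{t,l}/\sqrt{s'}$. Let $P_{t,S}$ have density $\pi_t(Z,\xi_S)$ relative to $P^\circ$. Let $\beta_{t,S}$ equal $\beta_Z+t\Delta/\sqrt N$ on the first $d$ coordinates, $N^{-1/2}$ on $S$, and zero elsewhere. Then
\[
X^\tp\beta_{t,S}=\theta_t+\varrho\sigma_t\xi_S,\qquad\theta_t=\theta_0+t\Delta^\tp Z/\sqrt N.
\]
The factor $\pi_t$ changes only the conditional law of $\xi_S$ given $Z$. It preserves $\E[\xi_S^2\mid Z]=1$, and it makes $\E[\sigma_t\xi_S\mid Z]=tg_1/(\varrho\sqrt N)$, which is orthogonal to $Z$. Hence all the designs $P_{t,S}$ have the same $\Sigma$. When $\kappa<1$, they all equal $P^\circ$.

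Conditions \ref{c:size} and \ref{c:X} hold for large $N$, because $1/2\le\sigma_t,\pi_t\le2$ and $\varrho$ is polynomially small. For bounded $\phi$, the block of $\E[\phi(\theta_0)XX^\tp]$ linking $Z$ to the other coordinates has norm $O(\epsilon_N)$. With \eqref{eq:cont}, this gives $V(P_{t,S},\beta_{t,S})\to V_0$. So all these pairs eventually lie in $\mathcal M_N(\varepsilon)$.

\emph{Step 3: the support is undetectable.} Let $\chi$ be a smooth bounded function with bounded derivatives that is the identity on $\Theta$. Replacing $f_\theta$ by $\tilde f_\theta=f_{\chi(\theta)}$ changes the law of the data by $o(1)$ in total variation. Put $f_*=\inf_\theta\tilde f_\theta$ and $F_*=\max_{0\le j\le K+1}\sup_\theta|\partial_\theta^j\tilde f_\theta|$. By Condition \ref{c:f}, $F_*^2/f_*$ is integrable. Define the mixture density
\[
\bar f_t(y\mid Z)=\E_\xi\big[\pi_t(Z,\xi)\tilde f_{\theta_t+\varrho\sigma_t\xi}(y)\big]\ge f_*(y).
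\]
Let $\mathbb Q_t$ be the law of all the data when $X\sim P^\circ$ and $Y\mid X\sim\bar f_t(\cdot\mid Z)$.

Relative to $\mathbb Q_t$, hypothesis $(t,S)$ has likelihood ratio $\Lambda_S=\pi_t(Z,\xi_S)\tilde f_{\theta_t+\varrho\sigma_t\xi_S}(Y)/\bar f_t(Y\mid Z)$ for one labeled observation. Under $\mathbb Q_t$ its conditional mean given $(Z,Y)$ is one. Also
\[
|\Lambda_S-1|\le C\{\varrho(1+|\xi_S|)+\epsilon_N\}F_*/\bar f_t,\qquad\text{so}\qquad\mathrm{Var}\,\Lambda_S\le C(\varrho^2+\epsilon_N^2).
\]
The pair $(\xi_S,\xi_{S'})$ is Gaussian with correlation $|S\cap S'|/s'$ and is independent of $(Z,Y)$. Expanding in Hermite polynomials conditionally on $(Z,Y)$ gives
\[
\E[\Lambda_S\Lambda_{S'}]\le1+C(\varrho^2+\epsilon_N^2)|S\cap S'|/s'.
\]
For an unlabeled observation the likelihood ratio is $\pi_t$, and the same bound holds without the term $\varrho^2$.

Let $\bar\PP_t$ be the mixture of the hypotheses $(t,S)$ over uniform $S$. Using $N\varrho^2=s'$, \eqref{eq:hidden} and Lemma \ref{lem:known}(c), we obtain
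\[
1+\chi^2(\bar\PP_t\,\|\,\mathbb Q_t)\le\E_{S,S'}e^{C|S\cap S'|}\le(1+e^Cs'/p')^{s'}\to1.
\]
As $\ell$ is bounded, it suffices to bound the risk under the laws $\mathbb Q_t$, $t\in\cT$, for the target $\beta_{Z,1}+tV_0/\sqrt N$.

If $\alpha<1/2$, take the other covariates to be independent standard Gaussians with zero coefficients. This corresponds to $\varrho=0$ and $\sigma_t=\pi_t=1$, and no mixture is needed.

\emph{Step 4: the limit experiment.} For $j\in\cJ$, Taylor's formula gives
\[
\E_\xi[q_j(\xi)\tilde f_{\theta_t+\varrho\sigma_t\xi}]=(\varrho\sigma_t)^j\{S_jf_{\theta_0}+o(1)F_*\}.
\]
The function $(\theta,v)\mapsto\E_\xi\tilde f_{\theta+\sqrt v\xi}$ has partial derivatives $\E_\xi\partial_\theta\tilde f_{\theta+\sqrt v\xi}$ and $\frac12\E_\xi\partial_\theta^2\tilde f_{\theta+\sqrt v\xi}$. As $(\theta,v)\to(\theta_0,0)$, they equal $S_1f_{\theta_0}+o(1)F_*$ and $S_2f_{\theta_0}+o(1)F_*$. Passing from $0$ to $t$ moves $\theta$ by $t\Delta^\tp Z/\sqrt N$. When $\alpha>1/2$, it also moves $v=\varrho^2\sigma_t^2$ by $tg_2/\sqrt N$. Altogether,
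\[
\sqrt N(\bar f_t-\bar f_0)=t\dot lf_{\theta_0}+o(1)F_*,\qquad\bar f_0=f_{\theta_0}+o(1)F_*.
\]
Thus $\bar f_t/\bar f_0=1+\zeta_{N,t}/\sqrt N$, where $\zeta_{N,t}$ is centered under $\mathbb Q_0$ and converges pointwise to $t\dot l$. It satisfies $|\zeta_{N,t}|\le CF_*/f_*$ and $\zeta_{N,t}^2\bar f_0\le CF_*^2/f_*$. Dominated convergence gives $\E[\zeta_{N,t}\zeta_{N,t'}]\to tt'V_0$ and the Lindeberg condition. Hence, under $\mathbb Q_0$ and jointly over $t\in\cT$,
\[
\log\frac{d\mathbb Q_t}{d\mathbb Q_0}\xrightarrow{d}t\sqrt{V_0}\,\xi-\frac{t^2V_0}2.
\]
The limit experiment is that of estimating $tV_0$ from one observation of $\mathcal N(tV_0,V_0)$. By the H\'ajek--Le Cam asymptotic minimax theorem \citep{LY00}, $\liminf_N\mathcal R_N(\varepsilon)$ is at least the minimax risk of this experiment over $\cT$. The supremum of these risks over finite sets $\cT$ is $\E\,\ell(\sqrt{V_0}\,\xi)$, which proves the theorem.
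\end{proof}

\subsection{Examples Verification}\label{app:examples}

\begin{proposition}
Condition \ref{c:f} holds for the Cauchy location family, and for every canonical exponential family with infinite support and natural parameter space $\R$. The values of $B_K$ are as stated in Examples \ref{ex:poisson} and \ref{ex:cauchy}.
\end{proposition}

\begin{proof}
In the exponential family, $S_j$ is a polynomial in $y$ of exact degree $j$, which gives linear independence. The function in Condition \ref{c:f} is at most $Ce^{C|y|}f_0(y)$, which is integrable. In the Cauchy family that function is $O((1+y^2)^{-1})$, and linear independence follows by taking Fourier transforms.

The entry $\E_\theta S_iS_j$ is the coefficient of $a^ib^j$ in $\int f_{\theta+a}f_{\theta+b}/f_\theta$. For Gaussian noise this integral is $e^{ab}$, so $B_K=1$. For Cauchy noise it is $1+2ab/\{4+(a-b)^2\}$. The entries with $i+j$ odd then vanish, and the entries $(1,1)$, $(1,3)$ and $(3,3)$ are $1/2$, $-1/8$ and $3/16$. This gives $B_1=B_2=2$ and $B_3=B_4=(1/2-1/12)^{-1}=12/5$.

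Unbiasedness to order $K$ is unaffected by a smooth reparametrization, so for the Poisson family we may differentiate in $\mu$. The integral becomes $e^{ab/\mu}$, and the Gram matrix is diagonal with entries $1/(j!\mu^j)$. The Taylor coefficients of $\theta=\log\mu$ are $(-1)^{j-1}/(j\mu^j)$. Hence
\[
B_K=\sum_{j=1}^K\frac{j!\,\mu^j}{j^2\mu^{2j}}=\sum_{j=1}^K\frac{(j-1)!}{j\mu^j}.\qedhere
\]
\end{proof}

\end{document}
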